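# Network design with congestion effects and nonlinear investment costs: the exact worst-case ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous network design problem on directed networks with several origins and destinations, separable travel times of degree at most $p$, and nonlinear investment costs. For every class of nondecreasing investment functions closed under addition and changes of units, we determine the worst-case ratio between the bilevel optimum and the system optimum. Multiplying all system-optimal capacities by one suitable factor achieves this ratio to any desired accuracy, and approximating the optimum within a smaller ratio is NP-hard. For investment functions of degree at most $m$ we obtain the ratio in closed form. It is strictly smaller than Marcotte's 1986 bound for all $m,p>0$. For polynomial travel times and investment costs with nonnegative coefficients, it is the exact threshold of polynomial-time approximability unless P = NP.

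*Key words:* Network Design, Bilevel Programming, Traffic Equilibrium, Worst-Case Analysis.

## 1. Introduction

A planner who builds a road network chooses its capacities, but the travellers choose their routes. Minimizing the sum of investment and travel costs is therefore a bilevel problem, whose lower level is a traffic equilibrium. A common approach is to solve the system-optimum problem, in which the planner also assigns the routes, and then to adjust the capacities. We ask how much must be lost in this second step.

Marcotte [8] analyzed several heuristics for travel times $\alpha_a+\beta_a(v_a/z_a)^p$ and investment costs $l_az_a^m$, where $v_a$ and $z_a$ are the flow and the capacity of link $a$. For his heuristic H3 he obtained the worst-case ratio

$$R_m^p(\mathrm{H3})=\frac{m(p+1)}{m+p}+\frac{p}{(m+p)(p+1)^{m/p}}. \tag{1}$$

For linear investment costs, Gairing, Harks and Klimm [6] proved APX-hardness and improved on (1). They take the better of H3 and a design that scales all capacities by a prescribed factor.

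For $m\ne1$, the only other general guarantee we know concerns Marcotte's heuristic H0, which keeps the system-optimal capacities. It loses at most the price of anarchy $\pi_p=[1-p(p+1)^{-(p+1)/p}]^{-1}$ of Roughgarden [9]. This was observed for budget-constrained models in [2] and [6], and the argument applies to any investment cost.

In this paper we replace both guarantees by the exact value

$$\rho_m^p=\left[1-\frac{p}{p+1}\left(\frac{m+p}{(p+1)\bigl(1+(m-1)(p+1)^{m/p}\bigr)}\right)^{1/(m-1)}\right]^{-1}, \tag{2}$$

read as a limit when $m=1$. With quadratic investment costs, for example, the best guarantee falls from $4/3$ to $20/17$ for affine travel times, and from $1.965$ to $1.422$ for quartic ones. The exponents may vary from link to link, provided they do not exceed $m$ and $p$.

Formula (2) is one case of a more general result. Take travel times of degree at most $p$, and any class of nondecreasing investment functions closed under addition and changes of units. Then a search over one scaling factor is, in the worst case, an optimal way of turning a system-optimal solution into a design, and it is NP-hard to approximate the optimum within a better ratio. Convexity of the investment costs is needed only to solve the system-optimum problem efficiently.

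Several ingredients come from earlier work. Uniform scaling appears in [6] and [8], and trading capacity against the inefficiency of equilibria goes back to Roughgarden and Tardos [11]. We use a multicommodity form of the identity between the equilibrium cost and the derivative of the potential of Beckmann et al. [1]; see Cominetti, Dose and Scarsini [3]. Our reduction uses disjoint paths in the manner of Roughgarden [10], and auxiliary demands that force links to be built, as in [6]. The main new step is to show that the response of any network to uniform scaling can be imitated by a single congested link with bypasses.

Section 2 formulates the problem, and Section 3 studies proportional changes in capacity. The heuristic is described in Section 4 and proved best possible in Section 5. Section 6 gives numerical values.

## 2. Mathematical formulation

We use the following notation.

- $(N,A)$: a directed network, with a finite nonempty set of origin-destination pairs. Each pair has distinct endpoints, a positive demand and at least one path.
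- $z=(z_a)_{a\in A}\ge0$: the capacity vector. As in [6], a link with $z_a=0$ is not built and cannot be used.
- $\Phi(z)$: the set of link flow vectors obtained by distributing the demands over elementary paths of built links. We call $z$ *admissible* if $\Phi(z)\neq\emptyset$.
- $S_a(v_a/z_a)$: the travel time on link $a$.
- $g(z)=\sum_a g_a(z_a)$: the investment cost.

Sums involving $S_a$ run over built links. A nondecreasing function $f:[0,\infty)\to[0,\infty)$ is said to have *degree at most $k$* if $y\mapsto f(y^{1/k})$ is concave. This includes all sums of monomials with nonnegative coefficients and real exponents in $[0,k]$.

**Assumption 1.** Each $S_a$ is continuous and has degree at most $p$, where $p>0$.

An *investment class* is a nonempty set $\mathcal G$ of nondecreasing functions $G:[0,\infty)\to[0,\infty)$ with $G(0)=0$. It must be closed under addition and under the changes of units $G(x)\mapsto cG(c'x)$, where $c,c'>0$. Two examples are

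$$\mathcal P_m=\{lx^m:l>0\},\qquad \mathcal D_m=\{G:G(0)=0,\ G\text{ has degree at most }m\}.$$

The second allows fixed charges, and functions that are neither convex nor concave.

**Assumption 2.** Each $g_a$ belongs to a given investment class $\mathcal G$.

The total cost of a flow $v\in\Phi(z)$ is

$$F(v,z)=\sum_a v_aS_a(v_a/z_a)+g(z).$$

A flow is an *equilibrium* if all demand travels on paths of minimum travel time. By [1], the equilibria are the minimizers over $\Phi(z)$ of

$$B(v,z)=\sum_a\int_0^{v_a}S_a(x/z_a)\,dx.$$

All equilibria have the same total cost (this also follows from Lemma 2), and we denote it by $C(z)$. The values of the design problem and of the system-optimum problem are

$$F^*=\inf_z C(z),\qquad \bar F=\inf_{z}\ \min_{v\in\Phi(z)}F(v,z),$$

where $z$ ranges over admissible vectors. Clearly $\bar F\le F^*$.

The last assumption is used only for statements about algorithms.

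**Assumption 3.** The demands are rational. Each $S_a$ is a nonconstant sum of monomials with nonnegative rational coefficients. The exponents come from a fixed finite set of rationals in $[0,p]$ that contains $0$ and $p$. Each $g_a$ can be evaluated at rational points to within $\delta$, in time polynomial in the input size and $\log(1/\delta)$.

Throughout the paper we write $\gamma=(p+1)^{-1/p}$.

## 3. Proportional changes in capacity

A *profile* is a convex, continuously differentiable function $b:(0,\infty)\to[0,\infty)$ such that $s\mapsto b(s^{-1/p})$ is concave. With a profile we associate the function

$$T(\lambda)=b(\lambda)-\lambda b'(\lambda).$$

**Lemma 1.** *For every profile, $b$ and $T$ are nonincreasing, and $b\le T\le(p+1)b$. The functions $\lambda^pT(\lambda)$ and $-\lambda^{p+1}b'(\lambda)$ are nondecreasing. Moreover,*

$$\frac{b(\lambda)}{\lambda}-\frac{b(\mu)}{\mu}=\int_\lambda^\mu\frac{T(y)}{y^2}\,dy\qquad(0<\lambda\le\mu). \tag{3}$$

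**Proof.** The function $\varphi(s)=b(s^{-1/p})$ is concave and nonnegative on $(0,\infty)$. Hence $0\le s\varphi'(s)\le\varphi(s)$, and both $\varphi'(s)$ and $\varphi(s)/s$ are nonincreasing. For $s=\lambda^{-p}$ we have

$$-\lambda^{p+1}b'(\lambda)=p\varphi'(s),\qquad T(\lambda)=\varphi(s)+ps\varphi'(s).$$

This gives every assertion except (3) and the monotonicity of $T$. The latter follows from the convexity of $b$ and the Stieltjes identity $dT=-\lambda\,db'$. Finally, $(b/\lambda)'=-T/\lambda^2$ gives (3). □

**Lemma 2.** *Under Assumption 1, let $z$ be admissible and put $b(\lambda)=\min_{u\in\Phi(z)}B(u,\lambda z)$. Then $b$ is a profile, and $T(\lambda)$ is the travel cost of every equilibrium for the capacities $\lambda z$. Furthermore,*

$$b(\gamma)\le\sum_a v_aS_a(v_a/z_a)\qquad\text{for all }v\in\Phi(z). \tag{4}$$

**Proof.** Let $I_a(x)=\int_0^xS_a$, a convex function. Then

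$$B(u,\lambda z)=\sum_a\lambda z_a\,I_a\!\left(\frac{u_a}{\lambda z_a}\right)$$

is jointly convex in $(u,\lambda)$, so $b$ is convex.

Let $u$ be an equilibrium for $\lambda z$. The differentiable function $\mu\mapsto B(u,\mu z)$ lies above $b$ and touches it at $\lambda$. Every subgradient of $b$ at $\lambda$ therefore equals the derivative of this function. Thus $b$ is differentiable, hence continuously differentiable by convexity, and

$$\lambda b'(\lambda)=b(\lambda)-\sum_a u_aS_a\!\left(\frac{u_a}{\lambda z_a}\right).$$

This identifies $T(\lambda)$ with the travel cost of $u$.

Write $S_a(x)=\sigma_a(x^p)$ with $\sigma_a$ concave. For fixed $u$, the function

$$B(u,s^{-1/p}z)=\sum_a\int_0^{u_a}\sigma_a\bigl(s(x/z_a)^p\bigr)\,dx$$

is concave in $s$, and so is its minimum over $u$. Hence $b$ is a profile.

To obtain (4), take $u=v$ and $s=p+1$. The mean of $(p+1)(x/z_a)^p$ over $[0,v_a]$ is $(v_a/z_a)^p$, so Jensen's inequality applies to each integral. □

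For networks, the monotonicity of $\lambda^pT(\lambda)$ is a form of the sensitivity bounds in [4] and [12].

## 4. Heuristic procedure

In the power-law model of [8], heuristics H0 and H3 multiply the system-optimal capacities by $1$ and by $\gamma$, respectively. We optimize this factor.

**Algorithm HS**

*Step 1.* Find an admissible $z$ and a flow $v\in\Phi(z)$ that solve the system-optimum problem, exactly or approximately.

*Step 2.* Return $\lambda z$, where $\lambda>0$ approximately minimizes $C(\lambda z)$.

### 4.1. Performance guarantee

**Definition.** For an investment class $\mathcal G$, let

$$\rho(\mathcal G,p)=\sup_{b,G}\ \frac{\inf_{\lambda>0}\,[T(\lambda)+G(\lambda)]}{b(\gamma)+G(1)}, \tag{5}$$

where the supremum is over profiles $b$ and functions $G\in\mathcal G$ for which the denominator is positive.

Lemma 1 gives $T(1)\le(p+1)b(\gamma)$. Hence $\rho(\mathcal G,p)\le p+1$, and the numerator in (5) vanishes whenever the denominator does. Large constant profiles show that $\rho(\mathcal G,p)\ge1$.

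**Proposition 3.** *Under Assumptions 1 and 2, every admissible $z$ and every $v\in\Phi(z)$ satisfy*

$$\inf_{\lambda>0}C(\lambda z)\le\rho(\mathcal G,p)\,F(v,z).$$

**Proof.** The function $G(\lambda)=g(\lambda z)$ belongs to $\mathcal G$. With the profile of Lemma 2, we have $C(\lambda z)=T(\lambda)+G(\lambda)$ and $b(\gamma)+G(1)\le F(v,z)$. □

### 4.2. Implementation

We use the standard fact that a convex function can be minimized over a rational polytope to within $\delta$ in time polynomial in the input size and $\log(1/\delta)$, provided it can be evaluated efficiently and has a Lipschitz constant of polynomial encoding length [7]. In particular, this applies to the values of $b$ in Lemma 2, through the node-link formulation of the flow constraints.

**Proposition 4.** *Under Assumptions 1–3, let $z$ be rational and admissible, and let $0<\varepsilon<1$. In time polynomial in the input size and $1/\varepsilon$, one can find a rational $\lambda>0$ such that*

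$$C(\lambda z)\le(\rho(\mathcal G,p)+\varepsilon)F(v,z)\qquad\text{for all }v\in\Phi(z).$$

**Proof.** Let $d$ be the total demand and $q$ the least positive exponent in the travel times. Choose a positive rational $c$ of polynomial encoding length with

$$c\le\frac d{|A|}\min_{a:z_a>0}\left[S_a\!\left(\frac d{|A|z_a}\right)-S_a(0)\right].$$

Every flow puts at least $d/|A|$ units on some link. Hence $F(v,z)\ge c$, and $T(\lambda)\ge c\lambda^{-q}$ for $\lambda\le1$.

Let $T_0$ be the cost of routing all demand on shortest built paths for the lengths $S_a(0)$. No link carries more than $d$ units, so

$$T_0\le T(\lambda)\le T_0+\lambda^{-q}d\sum_aS_a(d/z_a)\qquad(\lambda\ge1).$$

Let $h=1+\eta$, with $\eta\in(0,1)$ rational. These estimates yield an integer $n$, polynomial in the input size and $1/\eta$, such that $T(h^{-n})\ge C(z)$ and $T(h^n)\le T_0+\eta c$. For every $\mu>0$ there is then an integer $j\in[-n,n]$ with

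$$C(h^jz)\le h^pC(\mu z)+\eta c.$$

Indeed, take $j=0$ if $\mu<h^{-n}$, and $j=n$ if $\mu>h^n$. Otherwise round $\mu$ down to a power of $h$, and use Lemma 1 and the monotonicity of $g$.

By (3), the quantity $\tilde T(\lambda)=[h\,b(\lambda/h)-b(\lambda)]/\eta$ is a weighted mean of $T$ over $[\lambda/h,\lambda]$. Thus $T\le\tilde T\le h^pT$. Compute $\tilde T(h^j)+g(h^jz)$ to within $\eta c$ for each $j$, and select the smallest value. The selected design costs at most

$$h^{2p}\inf_\mu C(\mu z)+(h^p+2)\eta c.$$

By Proposition 3, it suffices to take $\eta$ to be a small multiple of $\varepsilon$, the multiple depending only on $p$. □

## 5. Worst-case analysis of the heuristic

### 5.1. Arbitrary investment classes

We now show that choosing the capacities link by link cannot improve on (5). Consider a single link with travel time $(x/\lambda)^p$ under flow $x$. A demand $d_0$ must use it, while each demand $d_i$, $1\le i\le n$, also has a bypass of duration $\theta_i$. Put

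$$Y(t)=d_0+\sum_{i:\theta_i>t}d_i,\qquad W(t)=\int_0^tY=d_0t+\sum_{i=1}^nd_i\min\{\theta_i,t\}.$$

When the link takes time $t$, it attracts at least $Y(t)$ units, and the travel cost is $W(t)$. The next lemma says that such a system can imitate any profile that vanishes at infinity.

**Lemma 5.** *Let $b$ be a profile with $b(\lambda)\to0$ as $\lambda\to\infty$, and let $\varepsilon>0$. There are $n\ge1$ and positive rationals $d_0,\dots,d_n,\theta_1,\dots,\theta_n$ such that*

(i) $d_0^{p+1}+\sum_{i=1}^nd_i\theta_i<b(\gamma)+\varepsilon$;

(ii) *if $\lambda>0$ and $t\ge(Y(t)/\lambda)^p$, then $W(t)\ge T(\lambda)-\varepsilon$.*

**Proof.** Define the continuous functions

$$\tau(\lambda)=\left[-\frac{p+1}{p}\,b'(\lambda)\right]^{p/(p+1)},\qquad X(\lambda)=\lambda\,\tau(\lambda)^{1/p}.$$

The function $\tau$ is nonincreasing because $b$ is convex, and $X$ is nondecreasing by Lemma 1. From the definitions,

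$$X\tau=\frac{p+1}{p}(T-b),\qquad dT=-\lambda\,db'=X\,d\tau. \tag{6}$$

Since $T\le(p+1)b$, there is $L>\gamma$ with $T(L)\le\varepsilon$. For a partition $\gamma=\lambda_0<\dots<\lambda_n=L$, set

$$d_0=X(\gamma),\qquad d_i=X(\lambda_i)-X(\lambda_{i-1}),\qquad\theta_i=\tau(\lambda_{i-1}).$$

As the mesh tends to zero, $\sum_i d_i\theta_i$ tends to $\int_\gamma^L\tau\,dX$. By (6) and Lemma 1, $T-X\tau=[(p+1)b-T]/p\ge0$. Integration by parts therefore gives

$$\int_\gamma^L\tau\,dX=(T-X\tau)(\gamma)-(T-X\tau)(L)\le\frac{(p+1)b(\gamma)-T(\gamma)}{p}.$$

We also have $d_0^{p+1}=\gamma^pX(\gamma)\tau(\gamma)=[T(\gamma)-b(\gamma)]/p$. Adding these two relations shows that (i) holds for a sufficiently fine partition.

For (ii), we first observe that

$$Y(t)\ge X(\mu)\qquad\text{whenever }\mu\le L\text{ and }t<\tau(\mu). \tag{7}$$

Indeed, let $j\ge0$ be the least index with $\mu\le\lambda_j$. Then $\theta_i\ge\tau(\mu)>t$ for $1\le i\le j$, so $Y(t)\ge X(\lambda_j)\ge X(\mu)$.

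Now suppose that $t\ge(Y(t)/\lambda)^p$. If $\lambda\ge L$, then $T(\lambda)\le\varepsilon$ and there is nothing to prove. If $\lambda<L$, then $t\ge\tau(\lambda)$, since otherwise (7) would give $t\ge(X(\lambda)/\lambda)^p=\tau(\lambda)$. For $\lambda\le\mu<\mu'\le L$, (7) also gives

$$W(\tau(\mu))-W(\tau(\mu'))\ge X(\mu)\,[\tau(\mu)-\tau(\mu')].$$

Summing over a partition of $[\lambda,L]$ and letting its mesh tend to zero, we obtain

$$W(t)\ge W(\tau(\lambda))\ge-\int_\lambda^LX\,d\tau=T(\lambda)-T(L)\ge T(\lambda)-\varepsilon.$$

Finally, increase all $d_i$ and $\theta_i$ slightly so that they become positive rationals. The strict inequality (i) is preserved. So is (ii), because $Y$ and $W$ can only increase. □

In a network of this kind, the planner could still keep selected travellers off the congested link by closing their access to it. The construction below allows this at low cost only when a given digraph contains two disjoint paths.

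**Theorem 6.** *Let $p>0$, let $\mathcal G$ be any investment class, and consider the instances satisfying Assumptions 1 and 2.*

(a) *The supremum of $F^*/\bar F$ over the instances with $\bar F>0$ equals $\rho(\mathcal G,p)$.*

(b) *For each $r$ with $1\le r<\rho(\mathcal G,p)$ there is $K>0$ such that it is NP-hard to distinguish $F^*\le K$ from $F^*>rK$. This holds even when all travel times have the form $\alpha_a+\beta_ax^p$ with rational $\alpha_a\ge0$ and $\beta_a>0$, all $g_a$ are rational multiples of one fixed member of $\mathcal G$, and the number of origin-destination pairs depends only on $\mathcal G$, $p$ and $r$.*

**Proof.** Proposition 3 gives $F^*\le\rho(\mathcal G,p)\bar F$, which settles the case $\rho(\mathcal G,p)=1$. Otherwise fix $r$ as in (b). Choose a profile $b$ and $G\in\mathcal G$ such that

$$R:=\inf_\lambda\,[T(\lambda)+G(\lambda)]>r\,[b(\gamma)+G(1)].$$

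Subtracting $\lim_{\lambda\to\infty}b(\lambda)$ from $b$ leaves a profile, and preserves this inequality because $r\ge1$. We may thus assume that the limit is zero. Choose $\varepsilon>0$ so small that

$$K:=b(\gamma)+G(1)+2\varepsilon\quad\text{satisfies}\quad R-2\varepsilon>rK.$$

Take $d_i$ and $\theta_i$ from Lemma 5. Put $\bar d=d_0+\dots+d_n$, and fix an integer $M\ge2R\bar d/\varepsilon$.

*Construction.* Given a digraph $Q$ with distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [5]. We may assume that each of the two pairs is joined by some path. Add nodes $o_1,\dots,o_n,e$ to $Q$, and use the following links.

| Link | $S_a(x)$ | $g_a$ |
|---|---|---|
| trunk $(t_2,e)$ | $x^p$ | $G$ |
| bypasses $(o_i,e)$ | $\theta_i+\delta x^p$ | $\delta G$ |
| access links $(o_i,s_1)$ | $\delta x^p$ | $\delta G$ |
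| links of $Q$ | $\delta x^p$ | $\delta G$ |

There is a demand $d_0$ from $t_2$ to $e$, and a demand $d_i$ from $o_i$ to $e$. In addition, there is a demand $M$ from each $o_i$ to $t_1$, and a demand $M$ from $s_2$ to $t_2$. With $d=\bar d+(n+1)M$, choose a positive rational $\delta$ of polynomial encoding length such that

$$\delta\,|A|\,\bigl(d^{p+1}+G(1)\bigr)\le\varepsilon.$$

Among the numerical data only $\delta$ depends on $Q$, so the construction takes polynomial time.

*Upper bound.* Take elementary paths $P_1$ from $s_1$ to $t_1$ and $P_2$ from $s_2$ to $t_2$. Give capacity $1$ to their links and to all added links, and capacity $0$ to the others. Route $d_0$ on the trunk and each $d_i$ on its bypass. Route the demands $M$ along the access links and $P_1$, and along $P_2$, respectively. By Lemma 5(i), the cost is at most

$$d_0^{p+1}+\sum_id_i\theta_i+G(1)+\varepsilon\le K.$$

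Hence $\bar F\le K$ for every $Q$. If $P_1$ and $P_2$ are node-disjoint, each origin-destination pair has exactly one built path. The flow is then an equilibrium, and $F^*\le K$.

*Lower bound.* Suppose that $Q$ has no such disjoint paths. We claim that $C(z)\ge R-2\varepsilon$ for every admissible $z$, and we may assume that $C(z)\le R$. The trunk is built, since the demand $d_0$ needs it. Let $\lambda$ be its capacity and $t$ its travel time at an equilibrium.

Each pair with demand $M$ has a built path of duration at most $R/M$. Such a path from $o_i$ to $t_1$ consists of an access link followed by an $s_1$–$t_1$ path in $Q$. It must therefore meet the corresponding path from $s_2$ to $t_2$. Consequently $t_2$ can be reached from each $o_i$ in time at most $\eta:=2R/M$.

If $\theta_i>t+\eta$, the whole demand $d_i$ must then use the trunk. The trunk thus carries at least $Y(t+\eta)$ units, and

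$$t+\eta\ge t\ge\bigl(Y(t+\eta)/\lambda\bigr)^p.$$

Lemma 5(ii) gives $W(t+\eta)\ge T(\lambda)-\varepsilon$.

Every path from $o_i$ to $e$ uses either its bypass or the trunk, so the travel cost is at least $W(t)$. Also $W(t)\ge W(t+\eta)-\eta\bar d$, and $\eta\bar d\le\varepsilon$. Hence

$$C(z)\ge W(t)+G(\lambda)\ge T(\lambda)+G(\lambda)-2\varepsilon\ge R-2\varepsilon.$$

It follows that $F^*>rK$, which proves (b).

Any $Q$ without the disjoint paths gives $F^*>rK\ge r\bar F$, and $\bar F>0$ by Proposition 3. Letting $r$ tend to $\rho(\mathcal G,p)$ proves (a). □

### 5.2. Investment functions of degree at most $m$

**Theorem 7.** *Let $m,p>0$, and let $\mathcal G$ be an investment class with $\mathcal P_m\subseteq\mathcal G\subseteq\mathcal D_m$. Then $\rho(\mathcal G,p)=\rho_m^p$, the number given by* (2).

**Proof.** For $\Lambda\ge\gamma$, let $\nu$ be the measure with density $\gamma/\lambda^2$ on $[\gamma,\Lambda]$ and an atom of mass $\gamma/((p+1)\Lambda)$ at $\Lambda$. Its total mass is

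$$w=1-\frac p{p+1}\,\frac\gamma\Lambda\in(0,1). \tag{8}$$

We choose $\Lambda$ so that

$$\int\lambda^m\,d\nu=\gamma\int_\gamma^\Lambda\lambda^{m-2}\,d\lambda+\frac{\gamma\Lambda^{m-1}}{p+1}=1. \tag{9}$$

This determines a unique $\Lambda>\gamma$. Indeed, the middle expression equals $\gamma^m/(p+1)<1$ at $\Lambda=\gamma$, and its derivative $\gamma\Lambda^{m-2}(m+p)/(p+1)$ is positive. For $m\ge1$ it is unbounded. For $m<1$ it tends to $\gamma^m/(1-m)$, which exceeds $1$ because $\gamma^m>\exp(-m)>1-m$.

Equation (9) implies

$$\frac{m+p}{p+1}\,\gamma\Lambda^{m-1}=m-1+\gamma^m. \tag{10}$$

For $m\ne1$, solving (10) for $\gamma/\Lambda$ and substituting in (8) gives $1/w=\rho_m^p$. For $m=1$, (9) gives $\gamma/\Lambda=\exp(1/(p+1)-1/\gamma)$, which agrees with the limit of (2).

*Upper bound.* For any profile, (3) and the inequality $T\le(p+1)b$ give

$$b(\gamma)=\int_\gamma^\Lambda\frac{\gamma\,T(\lambda)}{\lambda^2}\,d\lambda+\frac\gamma\Lambda\,b(\Lambda)\ge\int T\,d\nu. \tag{11}$$

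Write $G\in\mathcal D_m$ as $G(\lambda)=\kappa(\lambda^m)$, with $\kappa$ concave and $\kappa(0)=0$. By Jensen's inequality and (9),

$$\int G\,d\nu\le w\,\kappa(1/w)\le\kappa(1)=G(1).$$

Adding this to (11), we get $w\inf(T+G)\le b(\gamma)+G(1)$. Thus $\rho(\mathcal G,p)\le1/w$.

*Lower bound.* Let $G(\lambda)=\frac p{m+p}(\lambda/\Lambda)^m$, a member of $\mathcal P_m$. Define

$$T(\lambda)=\begin{cases}1-G(\lambda),&\lambda\le\Lambda,\\[2pt] \dfrac m{m+p}\,(\Lambda/\lambda)^p,&\lambda\ge\Lambda,\end{cases}
\qquad b(\lambda)=\lambda\int_\lambda^\infty\frac{T(y)}{y^2}\,dy=\int_0^1T(\lambda/x)\,dx.$$

In the variable $s=(\Lambda/\lambda)^p$, the function $T$ equals $ms/(m+p)$ for $s\le1$ and $1-ps^{-m/p}/(m+p)$ for $s\ge1$. It is positive, increasing, concave and continuously differentiable in $s$. The second expression for $b$ therefore shows that $b$ is concave in $\lambda^{-p}$. The first gives $b-\lambda b'=T$ and $b''=-T'/\lambda\ge0$. Hence $b$ is a profile whose associated function is $T$.

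We have $T+G=1$ on $(0,\Lambda]$. Beyond $\Lambda$ we have $T+G\ge1$, by the weighted arithmetic-geometric mean inequality. Since $b(\Lambda)=T(\Lambda)/(p+1)$, equality holds in (11). By (9), $\int G\,d\nu=G(1)$. Therefore

$$b(\gamma)+G(1)=\int(T+G)\,d\nu=w,$$

and the ratio in (5) equals $1/w$. □

**Corollary 8.** *Fix a finite set of rationals in $[1,m]$ that contains $m$. Consider the instances satisfying Assumption 3 in which each $g_a$ is a nonzero sum of monomials with these exponents and nonnegative rational coefficients. For every fixed $\varepsilon>0$, a design of cost at most $(\rho_m^p+\varepsilon)F^*$ can be found in polynomial time. Unless P = NP, no polynomial-time algorithm guarantees a constant ratio smaller than $\rho_m^p$.*

**Proof.** The function $F$ is convex for $z>0$, since each term $v_a^{k+1}/z_a^k$ and each $g_a$ is convex.

In any solution, some link carries at least a fraction $1/|A|$ of the total demand. Distinguishing whether its capacity is at most $1$ or at least $1$ gives a positive lower bound on $\bar F$ of polynomial encoding length. Unit capacities give an upper bound of polynomial encoding length, and this also bounds the capacities in near-optimal solutions. Raising all capacities to at least $\delta$ costs at most $\sum_ag_a(\delta)$.

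We may therefore restrict $z$ to $[\delta,1/\delta]^A$, with $\log(1/\delta)$ polynomial, at an arbitrarily small fixed relative loss. Step 1 of Algorithm HS can then be carried out in polynomial time to any fixed relative accuracy [7]. Proposition 4 and Theorem 7 give the first assertion.

For the second, apply Theorem 6(b) to $\mathcal P_m$, with $r$ strictly between the supposed guarantee and $\rho_m^p$. Multiplying $b$ and $G$ by a common constant, we may take $G(x)=x^m$, so that all data are rational. The cost of a returned design can be approximated using $\tilde T(1)$, as in Proposition 4. This would distinguish the two cases of Theorem 6(b). □

**Corollary 9.** *For all $m,p>0$ we have $\rho_m^p<\min\{R_m^p(\mathrm{H3}),\pi_p\}$.*

**Proof.** By (9), $1<w\Lambda^m$. In particular $\Lambda>1$, and (8) gives $w>1-p\gamma/(p+1)=1/\pi_p$. By (1), (8) and (10),

$$R_m^p(\mathrm{H3})-1=\frac{p\,(m-1+\gamma^m)}{m+p}=(1-w)\Lambda^m>\frac{1-w}{w}=\rho_m^p-1.\qquad\square$$

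### 5.3. Arbitrary travel times

**Corollary 10.** *Let $m>0$, $m\ne1$, and let every $g_a$ belong to $\mathcal D_m$. Suppose only that the $S_a$ are nonnegative, continuous and nondecreasing. Then every admissible $z$ and every $v\in\Phi(z)$ satisfy*

$$\inf_{\lambda>0}C(\lambda z)\le\frac{F(v,z)}{1-m^{-1/(m-1)}}.$$

*The constant $[1-m^{-1/(m-1)}]^{-1}$ is the supremum of $F^*/\bar F$ over these instances.*

**Proof.** In Lemma 2, the identification of $T$ with the equilibrium travel cost does not use the degree of the $S_a$, so (3) remains valid. Put $\Lambda=m^{1/(m-1)}>1$. The monotonicity of the $S_a$ and (3) give

$$\sum_av_aS_a(v_a/z_a)\ge b(1)\ge\int_1^\Lambda T(\lambda)\,\lambda^{-2}\,d\lambda.$$

The measure $\lambda^{-2}d\lambda$ on $[1,\Lambda]$ has mass $1-1/\Lambda$ and $m$-th moment $1$. The upper bound now follows as in Theorem 7. The constant is the limit of (2) as $p\to\infty$, so it is sharp by Theorems 6 and 7. □

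For quadratic investment costs this constant is $2$, whereas (1) tends to $3$ and $\pi_p$ is unbounded. As $m\to\infty$ it grows like $m/\ln m$, while the limit of (1) in $p$ is $m+1$.

## 6. Numerical values

Table 1 evaluates the three guarantees for several nonlinear investment costs.

**Table 1.** Worst-case guarantees, rounded to three decimals

| $p$ | $m$ | $R_m^p(\mathrm{H3})$ | $\pi_p$ (H0) | $\rho_m^p$ (HS) |
|---|---|---|---|---|
| 1 | 1/2 | 1.138 | 1.333 | 1.083 |
| 1 | 2 | 1.417 | 1.333 | 1.176 |
| 1 | 3 | 1.531 | 1.333 | 1.207 |
| 2 | 2 | 1.667 | 1.626 | 1.286 |
| 4 | 1/2 | 1.282 | 2.151 | 1.175 |
| 4 | 2 | 1.965 | 2.151 | 1.422 |
| 4 | 3 | 2.314 | 2.151 | 1.518 |

In the rows with $m>1$, the last column is the approximation threshold of Corollary 8. In the rows with $m<1$, all three guarantees presuppose a solution of the nonconvex system-optimum problem, and the last column is the exact worst-case value of $F^*/\bar F$.

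## 7. Conclusion

For travel times of degree at most $p$ and any investment class, the worst-case cost of the equilibrium constraint is given by the one-dimensional problem (5). Uniform scaling achieves this ratio to any accuracy, and a smaller approximation ratio is NP-hard to obtain. For investment functions of degree at most $m$, the ratio is (2).

Two questions remain open. For nonconvex investment costs, Proposition 4 turns an $r$-approximation for the system-optimum problem into an $r(\rho(\mathcal G,p)+\varepsilon)$-approximation for the design problem, but we have not determined the approximation threshold. Also, our lower bounds use several origins and destinations, so better ratios may be possible with a single origin.
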